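# The cost of reducing a monotone variational inequality to minimization over copies of its feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a variational inequality with a known monotone, $L$-Lipschitz mapping can be solved by minimizing functions of several feasible points. The feasible set $C$ is a closed convex subset of a ball of radius $R$ in a Hilbert space, and it may enter only through the constraints. Up to an arbitrarily small term, one Bregman projection onto $C^m$ gives a dual gap of at most $LR^2/(2m)$. For $\mu$-strongly monotone mappings it gives an error of at most $R\big(\frac{L-\mu}{L+\mu}\big)^{m/2}$. In dimension at least $2m+2$, no deterministic scheme with $m$ copies of $C$ can guarantee a smaller error, or a gap below $LR^2/(2m+1)$. This holds even if the scheme globally minimizes adaptively chosen, nonconvex, lower semicontinuous functions that couple the copies. We also prove a dichotomy for each $C^1$, Lipschitz, strongly monotone mapping on $\mathbb R^n$, $n\ge3$. Either it is a positive multiple of a gradient away from its zero, and one copy gives the exact solution, or, on large enough balls, deterministic schemes need a number of copies of exact order $\log(1/\varepsilon)$ to reach accuracy $\varepsilon$.

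*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C60.

*Key words and phrases.* Variational inequalities, Bregman projection, variational principles, lower bounds, Blaschke products, integrability.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\to\mathcal H$. The Variational Inequality (VI) asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

In one familiar case, this is a minimization problem.

**Example 1.1.** If $\mathcal F=\nabla\varphi$ with $\varphi$ convex, the solutions of (1.1) are the minimizers of $\varphi$ over $C$. The same objective works for every $C$.

For other monotone mappings, the standard methods solve a sequence of minimization problems over $C$. The extragradient method [17] and Popov's method [25] use two projections onto $C$ per iteration. The subgradient extragradient method [5, 19] replaces one of them by a projection onto a half-space. Gibali [12] combined these ideas with Bregman projections, and emphasized the resulting freedom to choose the function that is minimized over $C$.

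We determine how much this freedom can achieve, in a much larger class of problems:

$$\text{minimize } g(y^1,\dots,y^d)\quad\text{subject to } y^1,\dots,y^d\in C. \tag{1.2}$$

Here $g$ is any lower semicontinuous function. It may depend on $\mathcal F$ and on the solutions of earlier problems, but not otherwise on $C$. Problem (1.2) uses $d$ *copies* of $C$. We count the total number $m$ of copies, and all other computation is free.

Suppose that $C$ lies in the ball of radius $R$ about the origin, and that $\mathcal F$ is $L$-Lipschitz and monotone with modulus $\mu\in[0,L)$. Put

$$\rho:=\sqrt{\frac{L-\mu}{L+\mu}}. \tag{1.3}$$

Our results are as follows.

1. **One Bregman projection onto $C^m$ does the work of $m$ iterations.** Its kernel is smooth, strongly convex and independent of $C$. Up to an arbitrarily small term, the dual gap is at most $LR^2/(2m)$ if $\mu=0$, and the error is at most $\rho^mR$ if $\mu>0$ (Theorem 3.7).

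2. **Nonconvexity, coupling and adaptivity do not improve these rates.** If $\dim\mathcal H\ge2m+2$, there is a linear $\mathcal F$ for which no deterministic scheme with $m$ copies guarantees a gap below $LR^2/(2m+1)$, respectively an error below $\rho^mR$ (Theorem 4.4). In infinite dimensions, the worst-case number of copies needed for gap $\varepsilon$ therefore differs from $LR^2/(2\varepsilon)$ by at most one.

3. **Example 1.1 has a converse.** Let $\mathcal F$ be $C^1$, Lipschitz and strongly monotone on $\mathbb R^n$, $n\ge3$. Exact deterministic schemes with finitely many copies exist for all $R$ if and only if $\mathcal F$ is a positive multiple of a gradient away from its zero. Otherwise, for large $R$, accuracy $\varepsilon$ needs a number of copies of exact order $\log(1/\varepsilon)$ (Theorem 5.4).

Section 2 sets up the model. Sections 3, 4 and 5 prove the three results in this order. Section 6 gives two examples, and Section 7 lists what remains open.

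### 1.1. Relation to previous work

Solving (1.1) through a sequence of convex programs is the idea behind Dafermos' scheme [8] and Cohen's auxiliary problem principle [6]. These methods, like the Bregman methods of [12, 23], use (1.2) with $d=1$.

Exact reformulations of (1.1) as one minimization problem are also known. Fukushima's merit function [10] contains the projection onto $C$ in its objective. Aghassi, Bertsimas and Perakis [1] use a dual description of $C$. Our results show that such additional use of $C$ is in general unavoidable.

The classical lower bounds [22, 24] count evaluations of an unknown operator. Recent bounds in [27] concern methods restricted to local linear models of the constraints. Here the operator is fully known and the subproblems are arbitrary. The closest result in spirit is due to Baillon, Combettes and Cominetti [2]. They proved that the cycles of periodic projections onto three or more sets are not the minimizers of a function independent of the sets. Their theorem is qualitative and uses one copy of each set. We know of no earlier lower bound for (1.1) that allows arbitrary coupled or nonconvex objectives.

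For a single objective of one variable, the integrability condition in Theorem 5.4 is classical in consumer theory, as is its relation to Ville's preference cycles; see [7, 15]. We nest such cycles in order to handle any number of copies.

The upper bound uses known ingredients. The underlying iteration is Tseng's [26], and ergodic estimates of the type in Lemma 3.4 go back to [21, 23]. The factor $\rho$ is known for Peaceman–Rachford splitting [13]. Encoding an evolution by rapidly decreasing weights follows [20], and our convexification resembles [18]. In the lower bound, Blaschke products play the role they have in rational Krylov approximation [4].

## 2. Preliminaries

We write $\mathbb B_R$ for the closed ball of radius $R$ about the origin.

**Definition 2.1.** For $\mu\ge0$, the mapping $\mathcal F$ is *$\mu$-monotone* if $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. The *dual gap* is

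$$\operatorname{Gap}_C(x):=\sup_{w\in C}\langle\mathcal F(w),x-w\rangle .$$

Let $\mathcal F$ be continuous and monotone. For $x\in C$ the gap is nonnegative, and it vanishes exactly at the solutions of (1.1). If $\mathcal F$ is strongly monotone, there is exactly one solution, denoted by $x^*(C)$; see [16].

**Definition 2.2.** A *kernel* on a Hilbert space is a real-valued, differentiable, strongly convex function $f$. The *Bregman projection* $\Pi_K(x)$ onto a nonempty closed convex set $K$ is the minimizer over $y\in K$ of

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

In particular, $\Pi_K((\nabla f)^{-1}(0))$ is the minimizer of $f$ over $K$.

We use two standard facts [3].

**Lemma 2.3.**

(1) The metric projection $p=P_C(x)$ satisfies $\langle x-p,w-p\rangle\le0$ and $\|w-x\|^2\ge\|w-p\|^2+\|p-x\|^2$ for all $w\in C$.

(2) Let $\ell$ be convex and $\Lambda$-Lipschitz, and let $s>0$. The Moreau envelope $\ell_s(y)=\min_v\{\ell(v)+\|y-v\|^2/(2s)\}$ is convex, has a Lipschitz gradient, and satisfies $0\le\ell-\ell_s\le s\Lambda^2/2$.

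**Definition 2.4.** A *scheme of size $m$* is a deterministic procedure that knows $\mathcal F$ and $R$, but not the closed convex set $C\subset\mathbb B_R$.

- At each stage it uses the earlier answers to choose an integer $d\ge1$ and a norm lower semicontinuous function $g:\mathcal H^d\to\mathbb R\cup\{+\infty\}$. The answer is a global minimizer of $g$ over $C^d$.
- Whatever the answers are, the integers $d$ add up to at most $m$.
- The output $\hat x\in\mathcal H$ is an arbitrary function of the answers.

A *run on $C$* is an execution with any valid choice of minimizers. A guarantee must hold for all $C$ and all runs.

The last requirement is natural, since otherwise $g\equiv0$ would solve every problem. Minimizers always exist below, because the upper bounds use kernels and the lower bounds use compact sets.

Both lower bounds rest on the following observation.

**Lemma 2.5.** *Let $\Omega\subset\mathbb B_R^m$ be nonempty and compact. For every scheme of size $m$ there are $y\in\Omega$ and $\hat x\in\mathcal H$ with the following property. On every compact convex set $C$ with $y\in C^m\subset\Omega$, the scheme has a run with output $\hat x$.*

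*Proof.* We fix the entries of $y$ successively. Suppose that $y^1,\dots,y^k$ have been given as answers. Let $\Omega'$ be the nonempty compact set of tuples in $\Omega$ that begin with them. When the scheme chooses $g$ on $\mathcal H^d$, minimize $g(v^{k+1},\dots,v^{k+d})$ over $v\in\Omega'$, and answer with these $d$ entries of a minimizer. When the scheme stops with output $\hat x$, complete the answers to a tuple $y\in\Omega$.

Now let $y\in C^m\subset\Omega$. At the stage above, the answer lies in $C^d$. Every element of $C^d$ occurs in positions $k+1,\dots,k+d$ of some tuple in $\Omega'$. Hence the answer minimizes $g$ over $C^d$. $\square$

Let $\mathbb H$ be the Hardy space of power series $u(\zeta)=\sum_{j\ge0}u_j\zeta^j$ with square summable complex coefficients. Its inner product is $(u,v)=\sum_j u_j\overline{v_j}$. For $0\le r<1$ we have $(u,(1-r\zeta)^{-1})=u(r)$.

**Lemma 2.6.** *Suppose that $q(\zeta)=\prod_{k=1}^m(1-is_k\zeta)$ has real coefficients, where $s_k\in(-1,1)$. For $0\le r\le1$ put*

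$$\Theta(\zeta):=\frac{\zeta^mq(1/\zeta)}{q(\zeta)},\qquad \mathcal M:=\Big\{\frac pq:\ p\in\mathbb C[\zeta],\ \deg p<m\Big\},\qquad \kappa_r:=\frac{1-\Theta(r)\Theta}{1-r\zeta}.$$

(1) *Multiplication by $\Theta$ is an isometry of $\mathbb H$, and $\mathcal M=(\Theta\mathbb H)^\perp$. Moreover, $\kappa_r\in\mathcal M$ and $(u,\kappa_r)=u(r)$ for all $u\in\mathcal M$.*

(2) *We have $\Theta(1)=1$, $|\Theta(r)|\ge r^m$ and $\|\kappa_1\|^2\le m$.*

*Proof.* Since $q$ is real, $\Theta=\prod_k(\zeta+is_k)/(1-is_k\zeta)$. This is a Blaschke product with real Taylor coefficients, and $\Theta(1)=1$. For $r<1$, part (1) is the standard description of its model space [11]. The case $r=1$ follows by taking a limit in the finite-dimensional space $\mathcal M$. Finally,

$$|\Theta(r)|^2=\prod_k\frac{r^2+s_k^2}{1+s_k^2r^2}\ge r^{2m},\qquad \|\kappa_1\|^2=\kappa_1(1)=\Theta'(1)=\sum_k\frac{1-s_k^2}{1+s_k^2}\le m.\qquad\square$$

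## 3. The algorithm

In this section we build a kernel on $\mathcal H^m$ whose minimizer over $C^m$ approximates $m$ steps of Tseng's method, uniformly in $C$.

Put $\mathcal G:=\mathcal F-\mu I$. For $y=(y^1,\dots,y^m)\in\mathcal H^m$ define $X_1(y):=0$ and, for $k=1,\dots,m$,

$$X_{k+1}(y):=y^k+\frac{\mathcal G(X_k(y))-\mathcal G(y^k)}{L+\mu},\qquad a_k(y):=X_k(y)-\frac1L\mathcal F(X_k(y)). \tag{3.1}$$

The mappings $X_k$ and $a_k$ depend only on $y^1,\dots,y^{k-1}$, and they do not involve $C$.

**Algorithm 3.1.** Choose $m\ge1$ and $\tau\in(0,1)$, and set

$$\Psi(y,u):=\sum_{k=1}^m\tau^k\Big(\|y^k-a_k(u)\|^2-\tfrac12\|y^k-u^k\|^2\Big),\qquad g(y):=\sup_{u\in\mathbb B_R^m}\Psi(y,u). \tag{3.2}$$

Take a kernel $f$ on $\mathcal H^m$ with Lipschitz gradient and $0\le g-f\le\tau^{m+1}$. Compute

$$y=\Pi_{C^m}\big((\nabla f)^{-1}(0)\big). \tag{3.3}$$

Return $\hat x=\frac1m\sum_k y^k$ if $\mu=0$, and $\hat x=X_{m+1}(y)$ if $\mu>0$.

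### 3.1. Convergence

We work under two conditions.

**Condition 3.2.** The mapping $\mathcal F$ is $L$-Lipschitz and $\mu$-monotone on $\mathcal H$, with $0\le\mu<L$.

**Condition 3.3.** The set $C\subset\mathbb B_R$ is nonempty, closed and convex.

Under Condition 3.2 the required kernel exists. Indeed, the mappings (3.1) are Lipschitz. For $u\in\mathbb B_R^m$, the function $\Psi(\cdot,u)$ equals $\frac12\sum_k\tau^k\|y^k\|^2$ plus an affine function whose coefficients are bounded uniformly in $u$. So $g$ is this quadratic plus a convex Lipschitz function, and we apply Lemma 2.3(2) to the latter.

Define $\bar y\in C^m$ recursively by $\bar y^k=P_C(a_k(\bar y))$, and put $x^k:=X_k(\bar y)$.

**Lemma 3.4.** *Under Conditions 3.2 and 3.3, for all $w\in C$ and $1\le k\le m$,*

$$\langle\mathcal F(w),\bar y^k-w\rangle\le\frac{L-\mu}2\|x^k-w\|^2-\frac{L+\mu}2\|x^{k+1}-w\|^2. \tag{3.4}$$

*Proof.* Write $d=x^k-\bar y^k$, $v=\bar y^k-w$ and $e=\mathcal G(x^k)-\mathcal G(\bar y^k)$. Expanding the square and using Condition 3.2 gives $\|e\|^2\le(L^2-\mu^2)\|d\|^2$.

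By Lemma 2.3(1), $\langle Ld-\mathcal F(x^k),v\rangle\ge0$. Since $\mathcal F(x^k)=\mathcal F(\bar y^k)+e+\mu d$, we obtain

$$\langle\mathcal F(w),v\rangle\le\langle\mathcal F(\bar y^k),v\rangle-\mu\|v\|^2\le(L-\mu)\langle d,v\rangle-\langle e,v\rangle-\mu\|v\|^2 .$$

Now $x^k-w=d+v$ and $x^{k+1}-w=v+e/(L+\mu)$. Hence the right side of (3.4) exceeds the last expression by $\frac{L-\mu}2\|d\|^2-\frac{\|e\|^2}{2(L+\mu)}\ge0$. $\square$

**Remark 3.5.** For $\mu=0$, the subgradient extragradient method with step $1/L$ also satisfies (3.4). Its iterates $x^k,y^k$ obey

$$\langle\mathcal F(y^k),x^{k+1}-w\rangle\le L\langle x^k-x^{k+1},x^{k+1}-w\rangle,\qquad \langle\mathcal F(x^k),y^k-x^{k+1}\rangle\le L\langle x^k-y^k,y^k-x^{k+1}\rangle .$$

Adding these and using the Lipschitz bound and monotonicity gives the claim. Its half-space steps need no access to $C$. Thus $m$ iterations started at the origin, followed by averaging the $y^k$, form a scheme of size $m$ with gap at most $LR^2/(2m)$.

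In the rest of this section, the constants in $O(\cdot)$ depend on $\mathcal F,\mu,L,R,m$, but not on $C$ or $\tau$.

**Lemma 3.6.** *Under Conditions 3.2 and 3.3, the point (3.3) satisfies $\|y-\bar y\|=O(\tau^{1/4})$.*

*Proof.* Let $v,u\in\mathbb B_R^m$ satisfy $\Psi(v,u)\ge g(v)-\tau^{m+1}$. Replace $u^k$ by $v^k$. In (3.2), the terms of index less than $k$ do not change. The $k$th term increases by $\frac12\tau^k\|v^k-u^k\|^2$, and the later terms change by $O(\tau^{k+1})$. The total increase is at most $\tau^{m+1}$. As this holds for each $k$,

$$\|u-v\|=O(\tau^{1/2}). \tag{3.5}$$

Fix $k$, and put $p=P_C(a_k(y))$. Let $v\in C^m$ be obtained from $y$ by replacing $y^k$ with $p$, and choose $u$ as above. Since $y$ minimizes $f$ over $C^m$,

$$0\le f(v)-f(y)\le\Psi(v,u)-\Psi(y,u)+2\tau^{m+1}.$$

Only the $k$th terms of the two sums differ. Divide by $\tau^k$, and use (3.5) and $a_k(v)=a_k(y)$. Together with Lemma 2.3(1), this gives

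$$0\le\|p-a_k(y)\|^2-\|y^k-a_k(y)\|^2+\tfrac12\|y^k-p\|^2+O(\tau^{1/2})\le-\tfrac12\|y^k-p\|^2+O(\tau^{1/2}).$$

So $\|y^k-P_C(a_k(y))\|=O(\tau^{1/4})$. The mapping $a_k$ is Lipschitz and depends only on the earlier entries, and $P_C$ is nonexpansive. Induction on $k$ completes the proof. $\square$

**Theorem 3.7.** *Under Conditions 3.2 and 3.3, the output of Algorithm 3.1 satisfies the following bounds, uniformly in $C$.*

(1) *If $\mu=0$, then $\hat x\in C$ and $\operatorname{Gap}_C(\hat x)\le\dfrac{LR^2}{2m}+O(\tau^{1/4})$.*

(2) *If $\mu>0$, then $\|\hat x-x^*(C)\|\le\rho^mR+O(\tau^{1/4})$.*

*Proof.* If $\mu=0$, summing (3.4) shows that the mean of the $\bar y^k$ has gap at most $LR^2/(2m)$. If $\mu>0$, take $w=x^*(C)$. The left side of (3.4) is then nonnegative, so $\|x^{m+1}-w\|\le\rho^m\|w\|\le\rho^m R$. Both $\operatorname{Gap}_C$ and $X_{m+1}$ are Lipschitz with constants independent of $C$, so Lemma 3.6 gives the result. $\square$

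## 4. Optimality among all schemes

Fix $m\ge1$ and $0\le\mu<L$, and put $\delta:=\sqrt{L^2-\mu^2}$. Assume that $\dim\mathcal H\ge2m+2$. Identify a subspace of $\mathcal H$ with $\mathbb C^{m+1}$, so that $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$ there. Define the linear mapping

$$\mathcal F(x):=(\mu+i\delta)x\ \text{ on }\mathbb C^{m+1},\qquad \mathcal F(x):=\mu x\ \text{ on its orthogonal complement}. \tag{4.1}$$

It satisfies Condition 3.2. Since $\mathcal F$ is linear, schemes and error bounds can be rescaled from one radius to any other. We may therefore fix $R$, together with a constant $\Delta$, as follows:

$$R=\sqrt{2m+1},\quad \Delta=1\quad\text{if }\mu=0;\qquad\qquad R=\sqrt{L/\mu},\quad \Delta=\rho^mR\quad\text{if }\mu>0. \tag{4.2}$$

Consider the closed real affine subspace

$$\mathcal A:=\Big\{\sum_{j\ge0}(t_j-it_{j+1})\zeta^j:\ t_j\in\mathbb R,\ t_0=1,\ \sum_j t_j^2<\infty\Big\}\subset\mathbb H .$$

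A telescoping sum shows that

$$\operatorname{Re}\big[(1-ir)u(r)\big]=1\qquad(u\in\mathcal A,\ 0\le r<1). \tag{4.3}$$

For a complex linear contraction $\Gamma:\mathbb C^{m+1}\to\mathbb H$, let

$$C_\Gamma:=\{x\in\mathbb C^{m+1}:\ \|x\|\le R,\ \Gamma x\in\mathcal A\},\qquad \Omega:=\bigcup_\Gamma C_\Gamma^m .$$

Each $C_\Gamma$ is compact and convex. The set $\Omega$ is nonempty because $1\in\mathcal A$ and $R\ge1$.

Every sequence of such contractions has a subsequence $\Gamma_n$ that converges weakly, at each point, to a contraction $\Gamma$. Since $\mathcal A$ is weakly closed,

$$x_n\to x\ \text{ and }\ \Gamma_nx_n\in\mathcal A\quad\Longrightarrow\quad\Gamma x\in\mathcal A. \tag{4.4}$$

In particular, $\Omega$ is compact.

We will show that every tuple in $\Omega$ lies in some $C_\Gamma^m$ for which it fails to determine the solution. For a tuple $v$ in a complex Hilbert space, let $\operatorname{Gr}(v)$ be the Hermitian matrix with entries $(v^a,v^b)$. The first step replaces any tuple in $\Omega$ by rational functions of low degree with poles on the imaginary axis.

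**Lemma 4.1.** *Let $y\in\Omega$ and $\eta>0$. There are a space $\mathcal M$ as in Lemma 2.6 and a tuple $v\in(\mathcal A\cap\mathcal M)^m$ such that $\operatorname{Gr}(v)\prec\operatorname{Gr}(y)+\eta I$.*

*Proof.* Put $G=\operatorname{Gr}(y)+\eta I$, and consider the problem

$$\text{maximize }\det(G-\operatorname{Gr}(v))\quad\text{over } v\in\mathcal A^m\text{ with }\operatorname{Gr}(v)\preceq G .$$

If $y\in C_\Gamma^m$, the tuple $(\Gamma y^a)_a$ is feasible and has value at least $\eta^m$. A maximizing sequence is bounded. Along a subsequence it converges weakly to some $v\in\mathcal A^m$, and its Gram matrices converge to a matrix that dominates $\operatorname{Gr}(v)$. So $v$ is a maximizer, and $W:=(G-\operatorname{Gr}(v))^{-1}\succ0$.

Differentiating $\log\det$ shows that $v$ is a stationary point of $\operatorname{tr}(W\operatorname{Gr}(\cdot))$ on $\mathcal A^m$. This quadratic function is strictly convex, so it has no other stationary point.

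The $j$th Taylor coefficients of $v^1,\dots,v^m$ form a vector $c_j=t_j-it_{j+1}$, where $t_j\in\mathbb R^m$ and $t_0=\mathbf 1:=(1,\dots,1)^T$. Write $W=W_1+iW_2$, with $W_1$ real symmetric and $W_2$ real skew-symmetric. Then

$$\operatorname{tr}(W\operatorname{Gr}(v))=\sum_jc_j^*Wc_j=\sum_j\big(t_j^TW_1t_j+t_{j+1}^TW_1t_{j+1}+2t_j^TW_2t_{j+1}\big).$$

Put $S:=W_1^{-1}W_2$. For square summable sequences, stationarity is equivalent to

$$2t_j+S(t_{j+1}-t_{j-1})=0\qquad(j\ge1). \tag{4.5}$$

The matrix $S$ is similar to the real skew-symmetric matrix $W_1^{-1/2}W_2W_1^{-1/2}$, and $W_1\pm iW_2\succ0$. Hence $S$ is diagonalizable, with eigenvalues $i\sigma_k$ where $\sigma_k\in(-1,1)$. Using the principal square root, define the real matrix

$$T:=S\big(I+(I+S^2)^{1/2}\big)^{-1}.$$

Its eigenvalues are $is_k$, where $s_k=\sigma_k/(1+\sqrt{1-\sigma_k^2})\in(-1,1)$. Since $2s_k=\sigma_k(1+s_k^2)$, we have $2T+S(T^2-I)=0$. Thus $T^j\mathbf 1$ is a square summable solution of (4.5). By uniqueness $t_j=T^j\mathbf 1$, and therefore

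$$\big(v^1(\zeta),\dots,v^m(\zeta)\big)^T=(I-iT)(I-\zeta T)^{-1}\mathbf 1 .$$

By Cramer's rule, each $v^a$ has the form $p/q$ with $\deg p<m$. The denominator $q(\zeta)=\det(I-\zeta T)=\prod_k(1-is_k\zeta)$ has real coefficients. $\square$

**Remark 4.2.** Many lower bound proofs show that each query reveals only one new coordinate. That argument fails for coupled objectives. If $m=2$ and $W_2\ne0$, the matrix $T$ is invertible, so one convex quadratic program over $\mathcal A^2$ already has $t_j\neq0$ for all $j$. The quantity that stays bounded by $m$ is the degree of the rational functions.

**Lemma 4.3.** *For every $y\in\Omega$ there are a contraction $\Gamma$ and a point $z$ such that $y^1,\dots,y^m,z\in C_\Gamma$ and*

$$\langle\mathcal F(z),y^a\rangle=L\quad(1\le a\le m),\qquad \operatorname{dist}\big(z,\operatorname{span}_{\mathbb C}\{y^1,\dots,y^m\}\big)\ge\Delta. \tag{4.6}$$

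*If $\mu>0$, then also $\|z\|=R$.*

*Proof.* Fix $\eta>0$ and take $v$ and $\mathcal M$ from Lemma 4.1. We first find $w\in\mathcal A$ with

$$\|w\|\le R,\qquad \operatorname{Re}\big(v^a,(\mu+i\delta)w\big)=L,\qquad\operatorname{dist}(w,\mathcal M)\ge\Delta. \tag{4.7}$$

*The case $\mu>0$.* Let $w=(1-i\rho)/(1-\rho\zeta)$. This is the element of $\mathcal A$ with $t_j=\rho^j$, and $\|w\|^2=(1+\rho^2)/(1-\rho^2)=R^2$.

Since $\delta\rho=L-\mu$ and $\delta=\rho(L+\mu)$, we have $(\mu+i\delta)(1-i\rho)=L(1+i\rho)$. Hence $(v^a,(\mu+i\delta)w)=L(1-i\rho)v^a(\rho)$, whose real part is $L$ by (4.3).

Finally, $w=(1-i\rho)\kappa_\rho+\Theta(\rho)\Theta w$ is the decomposition of $w$ along $\mathcal M\oplus\Theta\mathbb H$. So $\operatorname{dist}(w,\mathcal M)=|\Theta(\rho)|R\ge\rho^mR$.

*The case $\mu=0$.* Let $w=(1-i)\kappa_1+\Theta$. The series $t:=1+\zeta\kappa_1=\kappa_1+\Theta$ has real coefficients and $t(0)=1$. Since $w=t-i(t-1)/\zeta$, we have $w\in\mathcal A$.

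By Lemma 2.6, $\|w\|^2=2\|\kappa_1\|^2+1\le2m+1$ and $\operatorname{dist}(w,\mathcal M)=1$. Moreover, $(v^a,iLw)=L(1-i)v^a(1)$. Letting $r\to1$ in (4.3) shows that its real part is $L$. This proves (4.7) in both cases.

*Transfer to $\mathbb C^{m+1}$.* Choose $\xi^1,\dots,\xi^m\in\mathbb C^m$ with $\operatorname{Gr}(\xi)=\operatorname{Gr}(y)+\eta I-\operatorname{Gr}(v)$. The vectors $v^a\oplus\xi^a$ and $w\oplus0$ span a subspace of $\mathbb H\oplus\mathbb C^m$ of complex dimension at most $m+1$. Embed it into $\mathbb C^{m+1}$ by a complex linear isometry $U$, and call the images $y_\eta^a$ and $z_\eta$. Let $\Gamma_\eta$ be $U^*$ followed by the projection onto $\mathbb H$.

The contraction $\Gamma_\eta$ maps $y^1_\eta,\dots,y^m_\eta,z_\eta$ into $\mathcal A$. Also $\operatorname{Gr}(y_\eta)=\operatorname{Gr}(y)+\eta I$ and $\|z_\eta\|=\|w\|$. By (4.7),

$$\langle\mathcal F(z_\eta),y_\eta^a\rangle=L,\qquad \Big\|z_\eta-\sum_a\alpha_ay_\eta^a\Big\|\ge\Delta\quad\text{for all }\alpha\in\mathbb C^m .$$

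Let $\eta\to0$ along a sequence for which the points converge and the contractions converge weakly. By (4.4), the limits $y_0,z_0,\Gamma_0$ have all the asserted properties, with $y_0$ in place of $y$. Since $\operatorname{Gr}(y_0)=\operatorname{Gr}(y)$, some unitary map $V$ of $\mathbb C^{m+1}$ carries $y_0$ to $y$. It commutes with $\mathcal F$, so we may take $z=Vz_0$ and $\Gamma=\Gamma_0V^{-1}$. $\square$

**Theorem 4.4.** *Let $m\ge1$, $R>0$, $0\le\mu<L$ and $\dim\mathcal H\ge2m+2$, and let $\mathcal F$ be given by (4.1). Every scheme of size $m$ has a run on some polytope $C\subset\mathbb B_R$, with at most $m+1$ vertices, whose output satisfies the following.*

(1) *If $\mu=0$, then $\operatorname{Gap}_C(\hat x)+2LR\operatorname{dist}(\hat x,C)\ge\dfrac{LR^2}{2m+1}$.*

(2) *If $\mu>0$, then $\|\hat x-x^*(C)\|\ge\rho^mR$.*

*Proof.* Normalize $R$ as in (4.2). Take $y\in\Omega$ and $\hat x$ from Lemma 2.5, and then $\Gamma$ and $z$ from Lemma 4.3. Write $z=z_\parallel+z_\perp$, where $z_\parallel$ is the orthogonal projection of $z$ onto the complex span of the $y^a$. Then $\|z_\perp\|\ge\Delta$. Put

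$$z^\pm:=z_\parallel\pm z_\perp,\qquad C^\pm:=\operatorname{conv}\{y^1,\dots,y^m,z^\pm\}.$$

The reflection $V$ in that span is unitary and fixes each $y^a$. Hence $z^-=Vz$ also satisfies (4.6). Since $C^+\subset C_\Gamma$ and $C^-\subset C_{\Gamma V}$, we have $y\in(C^\pm)^m\subset\Omega$. So the scheme has a run with output $\hat x$ on each of the two sets.

Let $\mu>0$. Then $\langle\mathcal F(z^\pm),y^a-z^\pm\rangle=L-\mu R^2=0$, so $x^*(C^\pm)=z^\pm$. These two points are at least $2\Delta$ apart, which proves (2).

Let $\mu=0$. By symmetry we may assume that $\langle\hat x,z_\perp\rangle\le0$, and we take $C=C^+$. Put $p=P_C(\hat x)$ and $d=\|p-\hat x\|$. Let $\lambda$ be the weight of $z$ in a convex representation of $p$. Then

$$\lambda\|z_\perp\|^2=\langle p,z_\perp\rangle\le\langle p-\hat x,z_\perp\rangle\le d\|z_\perp\|,$$

so $\lambda\le d$. Using $\langle\mathcal F(z),z\rangle=0$, (4.6) and $R\ge1$, we obtain

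$$\operatorname{Gap}_C(\hat x)\ge\langle\mathcal F(z),\hat x-z\rangle\ge(1-\lambda)L-LRd\ge L-2LRd .$$

Since $R^2=2m+1$, this is (1). $\square$

By Theorems 3.7 and 4.4, the minimax error for $\mu>0$ is exactly $\rho^mR$ in these dimensions. For $\mu=0$ and feasible outputs, the minimax gap lies between $LR^2/(2m+1)$ and $LR^2/(2m)$. By Remark 3.5, the subgradient extragradient method is therefore within a factor $1+\frac1{2m}$ of the best scheme of size $m$.

## 5. A converse to Example 1.1

Theorem 4.4 uses a particular mapping, in a dimension that grows with $m$. We now bound the error for each individual mapping that satisfies a local condition.

**Condition 5.1.** The mapping $\mathcal F$ is monotone, and it is $C^1$ near a point $z_0$ with $\|z_0\|<R$ and $\mathcal F(z_0)\ne0$. With $M:=D\mathcal F(z_0)$, there are orthonormal vectors $e_1,e_2\perp\mathcal F(z_0)$ such that $\langle Me_1,e_2\rangle\ne\langle Me_2,e_1\rangle$.

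Let $E=\operatorname{span}\{e_1,e_2\}$. We work in the three-dimensional affine space $Z=z_0+E+\mathbb R\mathcal F(z_0)$. For $z\in Z$ near $z_0$ and $s>0$, define the *$(z,s)$-coordinates* of $x\in Z$ by

$$u=\frac{P_E(x-z)}s,\qquad h=\frac{\langle\mathcal F(z),x-z\rangle}{s^2}.$$

Solving for $x$ gives

$$\frac{x-z}s=u+\frac{sh-\langle\mathcal F(z),u\rangle}{\langle\mathcal F(z),\mathcal F(z_0)\rangle}\,\mathcal F(z_0)=u+o(1). \tag{5.1}$$

Here and below, $o(1)$ refers to $(z,s)\to(z_0,0)$ and is uniform for bounded coordinates.

The *cell* $Q(z,s)$, with center $z$ and size $s$, is the set of $x\in Z$ with $\|u\|\le1$ and $|h|\le1$. It is compact and convex. For $(z,s)$ near $(z_0,0)$, it lies within distance $2s$ of $z$.

**Lemma 5.2.** *Assume Condition 5.1. There are an integer $p\ge3$ and numbers $\theta\in(0,1)$, $s_0>0$ such that $Q(z_0,s_0)\subset\mathbb B_R$ and the following holds. Every cell $Q(z,s)\subset Q(z_0,s_0)$ with $s\le s_0$ contains cells $Q_l$, $l\in\mathbb Z/p\mathbb Z$, of size $\theta s$, with*

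$$\langle\mathcal F(x'),x-x'\rangle>0\quad\text{and}\quad\|x-x'\|\ge\theta s\qquad(x\in Q_l,\ x'\in Q_{l+1}). \tag{5.2}$$

*Proof.* Let $x,x'$ have bounded coordinates $(u,h)$ and $(u',h')$. By (5.1) and continuous differentiability, $(\mathcal F(x')-\mathcal F(z))/s=Mu'+o(1)$. Hence

$$s^{-2}\langle\mathcal F(x'),x-x'\rangle=h-h'+\langle Mu',u-u'\rangle+o(1). \tag{5.3}$$

Let $u_l$ be the vertices of a regular $p$-gon on the unit circle of $E$, and put $b_l=\langle Mu_{l+1},u_l-u_{l+1}\rangle$. As $p\to\infty$,

$$\sum_lb_l\to-\oint\langle Mu,du\rangle=\pm\pi\big(\langle Me_1,e_2\rangle-\langle Me_2,e_1\rangle\big),$$

where the sign depends on the orientation. Choose the orientation and $p$ so that the mean $\bar b$ of the $b_l$ is positive. The recursion $h_{l+1}=h_l+b_l-\bar b$ closes up around the polygon. Now replace $(u_l,h_l)$ by $(\alpha u_l,\alpha^2h_l)$ for a small $\alpha>0$. We obtain points with

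$$\|u_l\|<1,\qquad|h_l|<1,\qquad h_l-h_{l+1}+\langle Mu_{l+1},u_l-u_{l+1}\rangle=\gamma:=\alpha^2\bar b>0 .$$

Let $z_l$ have $(z,s)$-coordinates $(u_l,h_l)$, and put $Q_l=Q(z_l,\theta s)$. Let $\Lambda$ be a Lipschitz constant of $\mathcal F$ near $z_0$. If $s_0$ is small, the $(z,s)$-coordinates of any $x\in Q_l$ satisfy

$$\|u-u_l\|\le\theta,\qquad|h-h_l|\le\theta^2+s^{-2}\|\mathcal F(z)-\mathcal F(z_l)\|\,\|x-z_l\|\le\theta^2+4\Lambda\theta .$$

We can therefore choose $\theta$, independently of $(z,s)$, so that:

- $Q_l\subset Q(z,s)$ for all $l$;
- $\|u_l-u_{l+1}\|\ge3\theta$ for all $l$;
- the main term of (5.3) is at least $\gamma/2$ for $x\in Q_l$ and $x'\in Q_{l+1}$.

The second property gives the distance bound in (5.2). Finally, decrease $s_0$ until $Q(z_0,s_0)\subset\mathbb B_R$ and the error in (5.3) is less than $\gamma/2$ in absolute value. $\square$

**Theorem 5.3.** *Assume Condition 5.1, and let $\theta,s_0$ be as in Lemma 5.2. For every $m$, every scheme of size $m$ has a run on some compact convex set $C\subset Z\cap\mathbb B_R$ for which (1.1) has a unique solution $x^*$ and*

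$$\|\hat x-x^*\|\ge\tfrac12s_0\,\theta^{4m+1}.$$

*Proof.* Put $N=4m+1$. Apply Lemma 5.2 to $Q(z_0,s_0)$, then to each resulting cell, and so on. This gives nested cells $Q_{l_1,\dots,l_j}$ of size $\theta^js_0$, for $1\le j\le N$.

For a word $\sigma=(l_1,\dots,l_N)$, let $z_\sigma$ be the center of $Q_\sigma$, and put

$$D_j^\sigma:=Q_{l_1,\dots,l_{j-1},\,l_j-1},\qquad C_\sigma:=\operatorname{conv}\big(D_1^\sigma\cup\dots\cup D_N^\sigma\cup\{z_\sigma\}\big).$$

Since $z_\sigma\in Q_{l_1,\dots,l_j}$, (5.2) gives $\langle\mathcal F(z_\sigma),x-z_\sigma\rangle>0$ for $x\in D_j^\sigma$. The same inequality follows for all $x\in C_\sigma\setminus\{z_\sigma\}$. Thus $z_\sigma$ solves the VI on $C_\sigma$. By monotonicity, $\langle\mathcal F(x),z_\sigma-x\rangle<0$ for these $x$, so there is no other solution.

Apply Lemma 2.5 to the compact set $\Omega=\bigcup_\sigma C_\sigma^m$. We obtain $\hat x$ and a tuple $y\in C_\sigma^m$ for some $\sigma$. By Carathéodory's theorem in $Z$, each $y^a$ is a convex combination of at most four points of $D_1^\sigma\cup\dots\cup D_N^\sigma\cup\{z_\sigma\}$. Since $N>4m$, there is an index $j$ such that $D_j^\sigma$ is needed in none of these combinations.

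Let $\sigma'$ be obtained from $\sigma$ by replacing $l_j$ with $l_j+1$. For $k<j$ we have $D_k^{\sigma'}=D_k^\sigma$. The cell $D_j^{\sigma'}=Q_{l_1,\dots,l_j}$ contains $z_\sigma$ and all $D_k^\sigma$ with $k>j$. Hence $y\in C_{\sigma'}^m$ as well.

So the scheme has runs with the same output on $C_\sigma$ and on $C_{\sigma'}$. By (5.2), $\|z_\sigma-z_{\sigma'}\|\ge\theta^js_0\ge\theta^Ns_0$. One of the two runs therefore has the stated error. $\square$

**Theorem 5.4.** *Let $n\ge3$, and let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be $C^1$, Lipschitz and strongly monotone. The following are equivalent.*

(1) *For every $R$, some scheme of finite size returns $x^*(C)$ for all nonempty closed convex $C\subset\mathbb B_R$.*

(2) *Whenever $\mathcal F(x)\ne0$, the form $\langle D\mathcal F(x)u,v\rangle$ is symmetric on $\mathcal F(x)^\perp$.*

(3) *There is a continuous $\varphi:\mathbb R^n\to\mathbb R$ which is $C^1$ on $\{\mathcal F\ne0\}$ and satisfies $\nabla\varphi(x)=\lambda(x)\mathcal F(x)$ there, with $\lambda(x)>0$.*

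*If these hold, then $x^*(C)$ is the unique minimizer of $\varphi$ over $C$, so size one suffices. If they fail, then for every sufficiently large $R$ the least size that guarantees $\|\hat x-x^*(C)\|\le\varepsilon$ is of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* If (2) fails, Condition 5.1 holds for all large $R$. Theorem 5.3 then excludes (1) and gives the logarithmic lower bound. Theorem 3.7 gives the logarithmic upper bound.

Assume (2). After a translation, the unique zero of $\mathcal F$ is the origin. Then $\langle\mathcal F(x),x\rangle\ge\mu\|x\|^2$ and $\|\mathcal F(x)\|\le L\|x\|$. By Frobenius' theorem [9, 14], condition (2) means that the hyperplanes $\mathcal F(x)^\perp$ are tangent to a $C^1$ foliation of $\mathbb R^n\setminus\{0\}$. Its leaves are transversal to the rays from the origin.

A curve $x=e^su$, with $u$ on the unit sphere, stays in a leaf exactly when

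$$\dot s=-\frac{\langle\mathcal F(e^su),\dot u\rangle}{\langle\mathcal F(e^su),u\rangle}. \tag{5.4}$$

The right side is at most $(L/\mu)\|\dot u\|$ in absolute value. So (5.4) is solvable along the whole of any piecewise $C^1$ path on the sphere, from any initial value. Because solutions stay in leaves, the terminal value is unchanged by homotopies that fix the ends of the path. The sphere is simply connected for $n\ge3$, so the terminal value does not depend on the path joining given ends.

Fix a unit vector $u_0$. Define $\varphi(e^su):=e^{s_1}$, where $s_1$ is the terminal value along a path from $u$ to $u_0$ with initial value $s$. Then $\varphi$ is $C^1$ and constant on the leaves. Its radial derivative is positive, since a solution of a scalar $C^1$ equation has positive derivative with respect to its initial value. Hence $\nabla\varphi$ is a positive multiple of $\mathcal F$. Also $0<\varphi(x)\le e^{\pi L/\mu}\|x\|$, so $\varphi(0):=0$ gives a continuous extension. This proves (3).

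Assume (3). Let $x^*=x^*(C)$ and $x\in C\setminus\{x^*\}$, and put $x_t=x^*+t(x-x^*)$. For $0<t\le1$, strong monotonicity gives $\langle\mathcal F(x_t),x-x^*\rangle\ge\mu t\|x-x^*\|^2>0$. So $\varphi(x_t)$ is strictly increasing on $[0,1]$, and $x^*$ is the unique minimizer of $\varphi$ over $C$. This proves (1), with size one. $\square$

## 6. Examples

**Example 6.1.** Let $\mathcal F(x)=Mx+b$ be strongly monotone on $\mathbb R^n$, $n\ge3$. Every linear hyperplane has the form $\mathcal F(x)^\perp$, and any two vectors lie in a common linear hyperplane. So condition (2) of Theorem 5.4 holds exactly when $M$ is symmetric. For large $R$, an arbitrarily small skew part rules out every exact scheme of finite size.

**Example 6.2.** In the plane, a second copy can make the difference. Let $\mathcal F(x)=(\mu+i\delta)x$ on $\mathcal H=\mathbb C$, with $\mu,\delta>0$, and let $R\ge2$.

Size two suffices. Compute $y^1=P_C(0)$. If $y^1=0$, it is the solution. Otherwise $C$ lies in the half-plane $\{x:\langle y^1,x-y^1\rangle\ge0\}$, which misses the origin. There the function $\mu\log|x|+\delta\arg x$ has a smooth branch, with gradient $\mathcal F(x)/|x|^2$. Its minimizer over $C$ is $x^*(C)$.

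Size one does not suffice. Apply Lemma 2.5 to $\Omega=\{1\le|x|\le2\}$, obtaining a point $y$. On the set $\{y\}$ the solution is $y$. Now take a short segment from $y$, in direction $-iy$ if $|y|=1$ and in direction $-y$ otherwise. It lies in $\Omega$, and $y$ does not solve the VI on it. The common output is wrong for one of these two sets.

Thus the assumption $n\ge3$ in Theorem 5.4 is needed.

## 7. Conclusions

When the feasible set enters only through constraints, a minimization problem with $m$ copies of it is worth essentially $m$ orthogonal projections in the high-dimensional worst case. In that setting, no choice of Bregman distance, and no coupled or nonconvex objective, improves the leading constant of the subgradient extragradient method. Bregman distances can of course still make each subproblem cheaper, or exploit the structure of a particular instance. Algorithm 3.1 is a representation result: its kernel is badly conditioned, and we do not claim that it is cheaper than the iteration it encodes.

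Three questions remain open. Our lower bounds concern deterministic schemes, and we do not know whether randomization helps. For $\mu=0$, the minimax gap is determined only between $LR^2/(2m+1)$ and $LR^2/(2m)$. Finally, we have not determined how the optimal size depends on the dimension when the dimension is below $2m+2$.
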